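\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defi}[theo]{Definition}

\title{Existence and coherence of Maximum Entropy conditioning\\ via a coarea formula on metric measure spaces}
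\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Entropy posterior of Tr\'esor and Lukashchuk conditions on a null set by penalizing the distance to it.
We ask whether this limit exists and whether it obeys the product rule.
On every complete doubling metric measure space with a Poincar\'e inequality, for every prior with a density and every Lipschitz statistic with values in $\R^k$, we prove that the posterior exists at almost every regular value.
It is Kolmogorov's conditional law reweighted by an explicit Jacobian.
The underlying result is a coarea formula: almost every level set has a Minkowski content, in every codimension and without any assumption of rectifiability.
We then show that the posterior can be conditioned again.
The order of two scalar observations is irrelevant if and only if almost every cotangent space is Euclidean or is a Radon plane.
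Outside dimension two, the construction therefore obeys the product rule exactly when the metric is infinitesimally Euclidean.
\end{abstract}

\noindent\textbf{Keywords:} Borel--Kolmogorov paradox; Coarea formula; Disintegration; Maximum Entropy Principle; Minkowski content; Poincar\'e inequality; Radon plane.

\smallskip
\noindent\textbf{MSC2020:} 60A10, 28A75 (primary); 62F15, 30L99, 46C15, 60G44 (secondary).

\section{Introduction}\label{sec:intro}

When $\Pb(A\cap B)>0$, conditional probability satisfies the product rule
\begin{equation}\label{eq:product}
\Pb(\cdot\mid A)(\cdot\mid A\cap B)=\Pb(\cdot\mid A\cap B)=\Pb(\cdot\mid B)(\cdot\mid A\cap B)\,.
\end{equation}
A posterior may thus serve as the next prior, and data may be processed in any order.

On null events the prior alone does not determine a posterior, as the Borel--Kolmogorov paradox shows.
Tr\'esor and Lukashchuk \cite{TL} supply the missing information by a metric $d$.
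From the Maximum Entropy Principle (MaxEnt) they derive, for a prior $\nu$ and a closed set $A$, the weak limit
\begin{equation}\label{eq:maxent}
\nu(\cdot\mid A)=\lim_{a\to\infty}\frac{e^{-a\,d(\cdot,A)^2}\,\nu}{\int e^{-a\,d(x,A)^2}\dd\nu(x)}\,.
\end{equation}
They offer it as an extension of the Cox-type foundations of inference to exact observations \cite[Sec.~6]{TL}.
For that purpose the limit must exist for the events that are observed, and \eqref{eq:product} must survive.
Their general existence criterion is a hypothesis on tube volumes, to be checked one set at a time, and they do not examine \eqref{eq:product}.

The product rule can fail.
Take a uniform prior on a large square of the plane, with the maximum norm, and the two parabolas
\begin{equation}\label{eq:parabolas}
A=\{x_2=\tfrac12x_1^2\}\,,\qquad B=\{x_2=x_1-\tfrac12x_1^2\}\,.
\end{equation}
They meet at $(0,0)$ and $(1,\frac12)$.
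The posterior probability of the origin is $\frac13$ if $A$ is learned first, $\frac23$ if $B$ is learned first, and $\frac12$ if both are learned together (Section~\ref{subsec:example}).
The prior, the metric and the final event are the same in the three cases.

We answer both questions for almost every observation on PI spaces, a class that contains compact manifolds as well as many spaces with no rectifiable structure:
\begin{enumerate}
\item Almost every level set of a Lipschitz map into $\R^k$ has a Minkowski content, and these contents satisfy a coarea formula (Theorem~\ref{th:coarea}).
\item The MaxEnt posterior exists at almost every regular value, both for one observation and for two successive ones, and is given by an explicit formula (Theorems~\ref{th:exist} and~\ref{th:twostep}).
\item Outside dimension two, the product rule holds if and only if the metric is infinitesimally Euclidean. In dimension two, independence of the order also allows Radon planes, and nothing else (Theorem~\ref{th:coherence}).
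\end{enumerate}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:discussion} discusses the consequences and the limits of these results.
The proofs are in the appendices.

\section{Related Work and Background}\label{sec:related}

\subsection{Geometric conditioning and the coarea formula}

The product rule is an axiom of R\'enyi's conditional probability spaces \cite{Renyi}.
Geometric constructions start instead from a limit or from a surface measure.
Mosegaard and Tarantola \cite{MT} condition on shrinking tubes, and Bungert and Wacker \cite{BW} use Hausdorff measure.
For smooth Euclidean submanifolds the tube limit is classical; see \cite{Xu} for a recent use.
The status of these constructions is debated.
Yan et al.\ \cite{Yan} regard the proposal of \cite{MT} as informal, and Saad \cite{Saad} shows that neighbourhood limits need not assemble into a conditional distribution.

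In Euclidean space, Federer proves the coarea formula and the existence of the Minkowski content of closed Lipschitz images \cite[3.2.11, 3.2.39]{Federer}.
Ambrosio and Kirchheim \cite{AK} extend the coarea formula to rectifiable metric spaces.
Without rectifiability, the closest result known to us is that of Ambrosio, Di Marino and Gigli \cite{ADG}.
It concerns scalar functions, and relates the perimeter of their superlevel sets to a lower Minkowski content.
Higher codimension is delicate already for maps from the Heisenberg group to $\R^2$, where Magnani, Stepanov and Trevisan \cite{MST} obtain a formula with Hausdorff-type measures for maps with H\"older continuous horizontal derivatives.

Two results on general PI spaces point towards Theorem~\ref{th:coarea}.
Cheeger, Kleiner and Schioppa \cite{CKS} show that blow-ups of charts are metric submersions.
De Philippis, Marchese and Rindler \cite{DMR}, building on \cite{DR}, show that charts push the measure forward to an absolutely continuous one.
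Neither result locates an \emph{exact} level set inside a thin slab around it, which is what \eqref{eq:maxent} requires.

We do this by a martingale argument.
It uses the drift of a gradually denoised observation, as in F\"ollmer \cite{Follmer} and Eldan \cite{Eldan}, and Kakutani's Hellinger martingale \cite{Kakutani}.
Its conclusion resembles the merging theorem of Blackwell and Dubins \cite{BD}.

On the side of convex geometry, it has long been known that Minkowski content and Hausdorff measure can differ in normed spaces, and that Radon planes are exceptional \cite{BP,MS}.
The rigidity in Theorem~\ref{th:coherence} comes from a theorem of James \cite{James} and Day \cite{Day}, recalled in Appendix~\ref{app:coherence}.

\subsection{PI spaces and slices}

For a Lipschitz function $u$, write $\Lip u(x)=\limsup_{x'\to x}|u(x')-u(x)|/d(x,x')$.
Balls are closed, $A^r=\{x:d(x,A)\le r\}$, and $\sigma(\phi)=\int\phi\dd\sigma$.
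The symbol $\Rightarrow$ denotes weak convergence.

\begin{defi}[PI space]
A complete separable metric space $(E,d)$ with a Borel measure $m$, finite and positive on balls, is a \emph{PI space} if there is $p\in(1,\infty)$ with the following property.
For every $R$ there is $C$ such that, for all balls $B=B(x,r)$ with $r\le R$ and all Lipschitz $u$, with mean $u_B$ on $B$,
\[
m(2B)\le C\,m(B)\,,\qquad
\frac1{m(B)}\int_B|u-u_B|\dd m\le Cr\Big(\frac1{m(CB)}\int_{CB}(\Lip u)^p\dd m\Big)^{1/p}.
\]
\end{defi}

Examples are finite-dimensional normed spaces, compact connected Riemannian and Finsler manifolds, Carnot groups, Laakso's fractals \cite{HKST}, and $\mathrm{CD}(K,N)$ spaces with $N<\infty$ \cite{Rajala}.
The class is stable under bi-Lipschitz changes of metric.
From now on $(E,d,m)$ is a PI space; in particular, its balls are compact.

\begin{theo}[Cheeger {\cite[Sec.~4--6]{Cheeger}}; see also \cite{FHK,HKST}]\label{th:cheeger}
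There are a measurable field of normed spaces $T_x^*E$, of bounded dimension, and a linear map $u\mapsto Du$ from Lipschitz functions to sections, with these properties.
\begin{enumerate}
\item $|Du|=\Lip u$ almost everywhere, and $D$ obeys the chain rule for $C^1$ functions of finitely many Lipschitz functions.
\item Almost all of $E$ is covered by countably many Borel sets, on each of which the differentials of finitely many fixed Lipschitz functions form a basis.
\item On compactly supported Lipschitz functions, $D$ is closable from $L^p(m)$ to $L^p(T^*E)$.
\end{enumerate}
\end{theo}

The dual of $T_x^*E$ is denoted $T_xE$, and its sections are called vector fields.

\begin{defi}[Slices]
Let $\sigma$ be a finite measure on $E$ and $F:E\to\R^n$ a Borel map.
The \emph{slice} $\sigma^F_w$ is Kolmogorov's regular conditional distribution of $\sigma$ given $F=w$, multiplied by the density at $w$ of the absolutely continuous part of $F_\#\sigma$.
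\end{defi}

Slices are defined for Lebesgue-almost every $w$, and $\sigma_w^F$ is carried by $F^{-1}(w)$.
For bounded Borel $\phi\ge0$, the function $w\mapsto\sigma^F_w(\phi)$ is the density of the absolutely continuous part of $F_\#(\phi\sigma)$.
Hence slices are additive in $\sigma$, and $(\phi\sigma)^F_w=\phi\,\sigma^F_w$.

\section{Bayes' Rule on Level Sets}\label{sec:exist}

\subsection{Existence of the MaxEnt posterior}

We take \eqref{eq:maxent} as the definition of the posterior.
In \cite{TL} the distance is truncated and $A$ is required to lie in the support of the prior.
Our results are unchanged if the distance is truncated, or if each conditioning set is intersected with the support of the measure being conditioned (Appendix~\ref{subsec:deduce}).

\begin{defi}[Jacobian]
For a Lipschitz map $f:E\to\R^k$, set
\[
K_f(x)=\{v\in\R^k:\ \xi\cdot v\le\Lip(\xi\cdot f)(x)\ \text{for all }\xi\in\R^k\}\,,\qquad J_f(x)=\Leb^k(K_f(x))\,.
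\]
Given a prior $\nu$, a value $y$ is \emph{regular} if $\nu^f_y(J_f)>0$.
\end{defi}

The set $K_f(x)$ is compact, convex and symmetric, with support function $\xi\mapsto\Lip(\xi\cdot f)(x)$.
For almost every $x$ it is therefore the image under $Df$ of the unit ball of $T_xE$, and $J_f(x)>0$ means that $Df$ has rank $k$.
For $k=1$, $J_f=2\Lip f$.

\begin{theo}[Coarea formula for Minkowski content]\label{th:coarea}
Let $\nu\ll m$ be a finite measure and $f:E\to\R^k$ a Lipschitz map.
For almost every $y\in\R^k$,
\begin{equation}\label{eq:mink}
r^{-k}\,\nu|_{\{f=y\}^r}\ \Rightarrow\ \mathcal M_y:=J_f\,\nu^f_y\qquad\text{as }r\downarrow0\,.
\end{equation}
Moreover, for every Borel $\phi\ge0$,
\begin{equation}\label{eq:coarea}
\int_{\R^k}\mathcal M_y(\phi)\dd y=\int_E\phi\,J_f\dd\nu\,.
\end{equation}
\end{theo}

\begin{proof}See Appendix~\ref{app:tubes}.\end{proof}

\begin{theo}[Existence]\label{th:exist}
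Let $\nu\ll m$ be a prior and $f:E\to\R^k$ a Lipschitz map.
For almost every regular $y$ the MaxEnt posterior exists, and
\begin{equation}\label{eq:posterior}
\nu(\cdot\mid f=y)=\frac{J_f\,\nu^f_y}{\nu^f_y(J_f)}\,.
\end{equation}
In particular, it exists at $y=f(x)$ for $\nu$-almost every $x$ with $J_f(x)>0$.
\end{theo}

\begin{proof}See Appendix~\ref{subsec:deduce}.\end{proof}

The difficulty is the lower bound in \eqref{eq:mink}.
A point where $f$ is close to $y$ need not be close to a point where $f$ equals $y$.
In $\R^N$ this gap can be closed with Brouwer's theorem, but a PI space may have topological dimension smaller than $k$.
The next statement replaces the topological argument.

Let $G_\tau$ be the centred Gaussian density on $\R^n$ with covariance $\tau I$, and let $\tau_i=4^{-i}$.
The \emph{slab} of width $2^{-i}$ at $w$ is the measure $\sigma^F_{w,i}=G_{2\tau_i}(w-F)\,\sigma$.

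\begin{prop}[Slices resemble slabs]\label{prop:key}
Let $F:E\to\R^n$ be Lipschitz, and let $\sigma\ll m$ be a finite measure carried by $\{J_F>0\}$.
Set
\[
\Theta_i(w,\eta)=\sup\big\{|\sigma^F_w(\phi)-\sigma^F_{w,i}(\phi)|:\ \phi:E\to[0,1]\text{ is }\eta2^i\text{-Lipschitz}\big\}\,.
\]
Then $F_\#\sigma\ll\Leb^n$ and, for almost every $w$,
\begin{equation}\label{eq:key}
\lim_{\eta\downarrow0}\ \limsup_{i\to\infty}\ \Theta_i(w,\eta)=0\,.
\end{equation}
\end{prop}

\begin{proof}See Appendix~\ref{app:key}.\end{proof}

The absolute continuity is the theorem of \cite{DMR}, which our argument recovers.
The new assertion is \eqref{eq:key}.
For a fixed test function it would be Lebesgue's differentiation theorem.
Here the test function may depend on $w$, and may vary on a scale proportional to the width of the slab.

\subsection{Comparison with the classical formulas}

On an $N$-dimensional Riemannian manifold, $J_f=\omega_k\det(Df\,Df^\top)^{1/2}$, where $\omega_k$ is the volume of the unit ball of $\R^k$.
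If $\nu$ has density $\rho$, Federer's coarea formula turns \eqref{eq:posterior} into the normalization of $\rho$ times the $(N-k)$-dimensional Hausdorff measure on the level set.
This is the induced-volume conditional of \cite[Sec.~3.2]{TL}, here with $f$ merely Lipschitz and $\rho$ merely integrable.

Formula \eqref{eq:posterior} also gives an exact criterion for calibration, which is studied numerically in \cite[Sec.~5.2]{TL}.

\begin{cor}[Calibration]
In Theorem~\ref{th:exist}, suppose that $J_f>0$ $\nu$-almost everywhere.
The MaxEnt posteriors form a regular conditional distribution given $f$ if and only if $J_f$ agrees $\nu$-almost everywhere with a Borel function of $f$.
\end{cor}

\begin{proof}
The law of $f$ is absolutely continuous, so the normalized slices are the regular conditional distribution.
They equal \eqref{eq:posterior} exactly when $J_f$ is $\nu_y^f$-almost everywhere constant.
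\end{proof}

\begin{rem}[Singular priors]
The hypothesis $\nu\ll m$ cannot be dropped.
In the Euclidean plane, let $\nu$ be uniform on $[0,1]\times\{0,1\}$ and let $f=x_1+\psi(x_2)$.
Choose $\psi$ to be $1$-Lipschitz and zero near $1$, with $\psi(rs)/r$ tending to $0$ along one sequence $r\downarrow0$ and to $s$ along another.
For every $y\in(0,1)$, the weights that \eqref{eq:maxent} gives to $(y,0)$ and $(y,1)$ have limiting ratios $1$ and $\sqrt2$ along the corresponding sequences $a=r^{-2}$.
\end{rem}

\section{Sequential Inference with a Metric}\label{sec:sequential}

\subsection{Conditioning twice}

Let $f:E\to\R^k$ and $g:E\to\R^\ell$ be Lipschitz, and write $F=(f,g)$.
Once $f=y$ has been observed, the model is the level set $\{f=y\}$, with the metric $d$ and the prior $\nu(\cdot\mid f=y)$.
In this model, the observation $g=z$ is the event $\{F=(y,z)\}$.
We therefore set
\[
\nu(\cdot\mid f=y\text{ then }g=z):=\nu(\cdot\mid f=y)\big(\cdot\mid F=(y,z)\big)\,.
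\]
A level set need not be a PI space, so Theorem~\ref{th:exist} cannot simply be applied again.
The second limit nevertheless exists, and involves the volume of a central section,
\[
J_{g|f}(x)=\Leb^\ell\{v:\ (0,v)\in K_F(x)\}\,.
\]

\begin{theo}[Two-step posterior]\label{th:twostep}
Let $\nu\ll m$ be a prior.
For almost every regular value $w=(y,z)$ of $F$, the two-step posterior exists and
\begin{equation}\label{eq:twostep}
\nu(\cdot\mid f=y\text{ then }g=z)\ \propto\ J_f\,J_{g|f}\,\nu^F_w\,.
\end{equation}
Its density with respect to $\nu(\cdot\mid F=w)$ lies between $\binom{k+\ell}{k}^{-1}$ and $\binom{k+\ell}{k}$.
\end{theo}

\begin{proof}See Appendix~\ref{subsec:deduce}.\end{proof}

Conditioning at once thus weights a point by the volume of a convex body.
Conditioning in two steps weights it by the volume of a projection times the volume of the complementary section.

\subsection{The metrics that are coherent}

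Call $E$ \emph{infinitesimally Euclidean} if the norm of $T_x^*E$ comes from an inner product for almost every $x$.
Equivalently, for all Lipschitz $u$ and $v$,
\[
\Lip(u+v)^2+\Lip(u-v)^2=2(\Lip u)^2+2(\Lip v)^2\qquad m\text{-a.e.}
\]
A normed plane is a \emph{Radon plane} if its antinorm $|\xi|_{\mathrm a}=\max_{|\zeta|\le1}|\det(\xi,\zeta)|$ is a multiple of its norm \cite{MS}.
The plane whose unit ball is a regular hexagon is a non-Euclidean example.

\begin{theo}[Coherence]\label{th:coherence}
Fix a prior $\nu$ with a positive density with respect to $m$.
The following are equivalent.
\begin{enumerate}
\item[(i)] For all Lipschitz $f,g:E\to\R$ and almost every regular value $(y,z)$ of $(f,g)$,
\[
\nu(\cdot\mid f=y\text{ then }g=z)=\nu(\cdot\mid g=z\text{ then }f=y)\,.
\]
\item[(ii)] For almost every $x$, the space $T_x^*E$ is Euclidean or is a Radon plane.
\end{enumerate}
If $\dim T_x^*E\ne2$ almost everywhere, they are also equivalent to each of the following.
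\begin{enumerate}
\item[(iii)] For all Lipschitz $F=(f,g):E\to\R^k\times\R^\ell$ and almost every regular value $(y,z)$,
\[
\nu(\cdot\mid f=y\text{ then }g=z)=\nu(\cdot\mid F=(y,z))\,.
\]
\item[(iv)] $E$ is infinitesimally Euclidean.
\end{enumerate}
The implications \textup{(iv)}$\Rightarrow$\textup{(iii)}$\Rightarrow$\textup{(i)} hold in every dimension.
\end{theo}

\begin{proof}See Appendix~\ref{app:coherence}.\end{proof}

A compact Finsler manifold of dimension at least three thus satisfies the product rule if and only if it is Riemannian.
Sub-Riemannian Carnot groups satisfy it.
For $\mathrm{CD}(K,N)$ spaces, (iv) is Gigli's infinitesimal Hilbertianity \cite{Gigli}, so outside dimension two the product rule singles out the $\mathrm{RCD}(K,N)$ spaces.

\subsection{The introductory example}\label{subsec:example}

Equip the plane with the $\ell^q$ norm, and let $q'$ be the conjugate exponent.
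To first order, the distance to a smooth curve $x_2=\psi(x_1)$ is $|x_2-\psi(x_1)|/\|(1,\psi')\|_{q'}$.
By Laplace's method, a uniform prior gives the posterior $\|(1,\psi')\|_{q'}\dd x_1$ on the curve, up to a constant.
Distance along the curve is $\|(1,\psi')\|_q\,|\mathrm dx_1|$.
Conditioning next on a finite set gives each of its points the weight
\[
\|(1,\psi')\|_{q'}\big/\|(1,\psi')\|_q\,.
\]
In \eqref{eq:parabolas}, the slopes at the two common points are $0$ and $1$ for $A$, and $1$ and $0$ for $B$.
Table~\ref{tab:example} follows.

\begin{table}[!htbp]
\centering
\caption{Posterior probability of the origin given the two parabolas \eqref{eq:parabolas}.}
\label{tab:example}
\begin{tabular}{lccc}
\toprule
Norm & $A$ then $B$ & $B$ then $A$ & Both at once\\
\midrule
$\ell^1$ & $2/3$ & $1/3$ & $1/2$\\
$\ell^2$ & $1/2$ & $1/2$ & $1/2$\\
$\ell^\infty$ & $1/3$ & $2/3$ & $1/2$\\
\bottomrule
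\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

In \cite{TL} the metric is a modelling choice, meant to describe the measuring instrument.
Existence restricts that choice very little, since it persists under every bi-Lipschitz change of a PI metric.
Coherence restricts it severely.
An instrument with a separate tolerance on each coordinate suggests the maximum norm, and with that norm the posterior depends on the order of the data.
A modeller who wants to update sequentially in three or more dimensions must choose an infinitesimally Euclidean geometry.

Our results concern almost every regular value.
They say nothing about a prescribed null set, and they give no rate in $a$.
We also do not identify $\mathcal M_y$ with a Hausdorff measure on general PI spaces.

Finally, the necessity in Theorem~\ref{th:coherence} uses pairs of scalar observations.
On $\R^N$ with unit ball $K$, the product rule for $(k,\ell)=(1,N-1)$ alone asks that the width of $K$ in each direction, times the volume of the orthogonal central section, be constant.
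Whether this forces an ellipsoid when $N\ge3$ is the fifth problem of Busemann and Petty \cite{BP}, which we do not address.

\begin{thebibliography}{99}\small
\bibitem{ADG} L. Ambrosio, S. Di Marino and N. Gigli. Perimeter as relaxed Minkowski content in metric measure spaces. \emph{Nonlinear Anal.} 153 (2017).
\bibitem{AK} L. Ambrosio and B. Kirchheim. Rectifiable sets in metric and Banach spaces. \emph{Math. Ann.} 318 (2000).
\bibitem{BD} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33 (1962).
\bibitem{BW} L. Bungert and P. Wacker. The lion in the attic: a resolution of the Borel--Kolmogorov paradox. arXiv:2009.04778.
\bibitem{BP} H. Busemann and C. M. Petty. Problems on convex bodies. \emph{Math. Scand.} 4 (1956).
\bibitem{Cheeger} J. Cheeger. Differentiability of Lipschitz functions on metric measure spaces. \emph{Geom. Funct. Anal.} 9 (1999).
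\bibitem{CKS} J. Cheeger, B. Kleiner and A. Schioppa. Infinitesimal structure of differentiability spaces, and metric differentiation. \emph{Anal. Geom. Metr. Spaces} 4 (2016).
\bibitem{Day} M. M. Day. Some characterizations of inner-product spaces. \emph{Trans. Amer. Math. Soc.} 62 (1947).
\bibitem{DMR} G. De Philippis, A. Marchese and F. Rindler. On a conjecture of Cheeger. In \emph{Measure Theory in Non-Smooth Spaces}, De Gruyter, 2017.
\bibitem{DR} G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} 184 (2016).
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).
\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
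\bibitem{FHK} B. Franchi, P. Haj{\l}asz and P. Koskela. Definitions of Sobolev classes on metric spaces. \emph{Ann. Inst. Fourier} 49 (1999).
\bibitem{Gigli} N. Gigli. On the differential structure of metric measure spaces and applications. \emph{Mem. Amer. Math. Soc.} 236 (2015).
\bibitem{HKST} J. Heinonen, P. Koskela, N. Shanmugalingam and J. T. Tyson. \emph{Sobolev Spaces on Metric Measure Spaces}. Cambridge University Press, 2015.
\bibitem{James} R. C. James. Inner products in normed linear spaces. \emph{Bull. Amer. Math. Soc.} 53 (1947).
\bibitem{Kakutani} S. Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.} 49 (1948).
\bibitem{MST} V. Magnani, E. Stepanov and D. Trevisan. A rough calculus approach to level sets in the Heisenberg group. \emph{J. London Math. Soc.} 97 (2018).
\bibitem{MS} H. Martini and K. J. Swanepoel. Antinorms and Radon curves. \emph{Aequationes Math.} 72 (2006).
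\bibitem{MT} K. Mosegaard and A. Tarantola. Probabilistic approach to inverse problems. In \emph{International Handbook of Earthquake and Engineering Seismology}, Academic Press, 2002.
\bibitem{Rajala} T. Rajala. Local Poincar\'e inequalities from stable curvature conditions on metric spaces. \emph{Calc. Var. Partial Differential Equations} 44 (2012).
\bibitem{Renyi} A. R\'enyi. On a new axiomatic theory of probability. \emph{Acta Math. Acad. Sci. Hungar.} 6 (1955).
\bibitem{RS} C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33 (1958).
\bibitem{Saad} F. A. Saad. Bayes rule for conditioning probabilistic programs. arXiv:2610.10792.
\bibitem{TL} R. Tr\'esor and M. Lukashchuk. A resolution of the Borel--Kolmogorov paradox via the Maximum Entropy Principle. arXiv:2509.24735.
\bibitem{Xu} J. Xu, Y. Wu, D. Zeng, J. Paisley and Q. Zhao. The right measure for physics-constrained generation: a co-area correction for posterior-consistent PDE inverse problems. arXiv:2606.04804.
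\bibitem{Yan} A. Yan, C. Mills, A. Marignier, Y. Kim and B. Lambert. A note on conditional densities, Bayes' rule, and recent criticisms of Bayesian inference. arXiv:2603.27038.
\end{thebibliography}

\appendix
\counterwithin{theo}{section}

\section{Preliminaries}\label{app:prelim}

We use Lebesgue's differentiation theorem in the following form.
Let $\mu$ be a finite measure on $\R^n$ whose absolutely continuous part has density $p$.
For almost every $w$, we have $|\mu-p(w)\Leb^n|(B(w,r))=o(r^n)$.
At such a point $\mu^*(w):=\sup_{r>0}r^{-n}\mu(B(w,r))$ is finite and, for every bounded Borel set $K$,
\begin{equation}\label{eq:leb}
r^{-n}\mu(w-rK)\xrightarrow[r\downarrow0]{}p(w)\Leb^n(K)\,,\qquad
\int G_\tau(w-\cdot)\dd|\mu-p(w)\Leb^n|\xrightarrow[\tau\downarrow0]{}0\,.
\end{equation}
At almost every point for the singular part of $\mu$, we have $r^{-n}\mu(B(w,r))\to\infty$.

Call an integrable vector field $b$ \emph{admissible} if it has compact support and there is a compactly supported $\dive b\in L^1(m)$ with $\int Du(b)\dd m=-\int u\dive b\dd m$ for all Lipschitz $u$.

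\begin{lem}\label{lem:dense}
Admissible fields are dense in $L^1(TE)$.
\end{lem}

\begin{proof}
The space $L^p(T^*E)$ is reflexive, with dual $L^{p'}(TE)$.
Since $D$ is densely defined and closable, its adjoint $-\dive$ has dense domain.
Let $b$ be bounded with bounded support, and let $\zeta$ be a compactly supported Lipschitz function equal to $1$ on that support.
If $b'$ is in the domain of the adjoint, then $\zeta b'$ is admissible, with divergence $\zeta\dive b'+D\zeta(b')$.
Letting $b'\to b$ in $L^{p'}$ gives $\zeta b'\to b$ in $L^1$.
\end{proof}

Recall that $K_F(x)$ is the image of the unit ball of $T_xE$.
Hence, if $v\in\beta K_F(x)$ on a Borel set, measurable selection gives a vector field $b$ with
\begin{equation}\label{eq:lift}
DF(b)=v\,,\qquad |b|\le\beta\qquad\text{almost everywhere on that set.}
\end{equation}

\section{Slices and slabs}\label{app:key}

In this appendix we omit the superscript $F$, and $k$ indexes the coordinates of $\R^n$.
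Matrices carry the Frobenius norm, and measures the total variation norm.

\subsection{Proof of Proposition~\ref{prop:key}}

We may assume that $\sigma$ is a probability.
Call a compactly supported probability $P\ll m$ \emph{$\eps$-straight} if there are vector fields $b_1,\dots,b_n$, functions $c_1,\dots,c_n$ and $\Lambda<\infty$ such that $|b_k|,|c_k|\le\Lambda$ and
\begin{equation}\label{eq:straight}
\int Du(b_k)\dd P=-\int u\,c_k\dd P\quad\text{for all Lipschitz }u\,,\qquad \int|\alpha-I|^2\dd P\le\eps\,.
\end{equation}
Here $\alpha$ is the matrix with rows $DF(b_k)$.

\begin{lem}\label{lem:approx}
For every $\eps>0$ there is an $\eps$-straight $P$ with $\|P-\sigma\|\le\eps$.
\end{lem}

\begin{proof}
Discard a set of small measure and renormalize.
We may then assume that $\sigma=\rho m$ has compact support and, by \eqref{eq:lift}, that there are bounded fields $b_k^0$ with $DF(b_k^0)=e_k$ on $\{\rho>0\}$.
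Choose admissible fields $\tilde b_k$ close to $\rho b_k^0$ in $L^1$, and then a small $\kappa>0$.
The function
\[
\tilde\rho=\rho+\sum_k|\tilde b_k-\rho b^0_k|+\kappa\sum_k|\dive\tilde b_k|
\]
is then as close to $\rho$ in $L^1$ as we wish.
Let $P$ be the normalization of $\tilde\rho m$.
Where $\tilde\rho>0$, set $b_k=\tilde b_k/\tilde\rho$ and $c_k=\dive\tilde b_k/\tilde\rho$.
These are bounded and satisfy the identity in \eqref{eq:straight}.
If $F$ is $L$-Lipschitz, then
\[
|DF(b_k)-e_k|\le(L+1)\,\frac{\tilde\rho-\rho}{\tilde\rho}\le L+1\,.
\]
Hence $\int|\alpha-I|^2\tilde\rho\dd m\le n(L+1)^2\|\tilde\rho-\rho\|_{L^1}$.
\end{proof}

\begin{lem}\label{lem:main}
For every $\delta>0$ there is $\eps>0$, depending only on $\delta$ and $n$, such that every $\eps$-straight $P$ has the following properties.
The singular part of $F_\#P$ has mass at most $\delta$.
Moreover, there is $\gamma\ge0$ with $\int\gamma\dd w\le\delta$ such that, for almost every $w$,
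\begin{equation}\label{eq:onesided}
\lim_{\eta\downarrow0}\limsup_{i\to\infty}\sup_\phi\big(P_w(\phi)-P_{w,i}(\phi)\big)\le(e^{2\delta}-1)P_w(E)+\gamma(w)\,.
\end{equation}
The supremum is over $\eta2^i$-Lipschitz functions $\phi:E\to[0,1]$.
\end{lem}

The two lemmas give the proposition.
Take $\eps\le\delta$ as in Lemma~\ref{lem:main} and $P$ as in Lemma~\ref{lem:approx}.
The singular part of $F_\#\sigma$ has mass at most $2\delta$.
By \eqref{eq:leb}, replacing $P$ by $\sigma$ increases the left side of \eqref{eq:onesided} by at most $2|\sigma-P|_w(E)$.
The resulting function of $w$ therefore has integral at most $e^{2\delta}-1+3\delta$.
As $\delta$ is arbitrary, the singular part vanishes, and so does this function almost everywhere.
Finally, apply this to $1-\phi$ and use $\sigma_{w,i}(E)\to\sigma_w(E)$ to obtain \eqref{eq:key}.\qed

\subsection{Proof of Lemma~\ref{lem:main}}

We draw $X\sim P$ and reveal $F(X)$ gradually through Gaussian noise.
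We also reveal the position of $X$, but only at resolutions that would appreciably bias the next step of the noise.
The bias from the resolutions that are revealed is paid for by the quadratic variation of a single martingale.
The bias from the others is geometrically summable.

\paragraph{Step 1: two sources of information.}
For $j\ge1$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\supp P$.
It is finite.
For $v\in\mathcal N_j$, set
\[
\chi_j(x,v)=e^{-2^jd(x,v)}\Big/\sum_{v'\in\mathcal N_j}e^{-2^jd(x,v')}\,.
\]
For $x\in\supp P$ the denominator is at least $e^{-1}$.
By doubling, the number of points of $\mathcal N_j$ in $B(x,t2^{-j})$ is bounded by a polynomial in $t$, uniformly in $x$ and $j$.
Hence
\begin{equation}\label{eq:net}
\sum_v\chi_j(x,v)\,d(x,v)\le C_P2^{-j}\qquad(x\in\supp P)\,.
\end{equation}
For a word $\omega=(v_1,\dots,v_j)$ of length $j\ge0$, let $\chi_\omega=\prod_{j'\le j}\chi_{j'}(\cdot,v_{j'})$.
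The function $\log\chi_\omega$ is $2^{j+2}$-Lipschitz.

Given $X$, draw independent letters $V_j$ with laws $\chi_j(X,\cdot)$, and write $V_{\le j}=(V_1,\dots,V_j)$.
Let $W$ be an independent Brownian motion in $\R^n$.
For $i\ge i_0$, with $i_0\ge1$ chosen in Step 3, set
\[
Z_i=F(X)+W_{\tau_i}\,,\qquad\Hc_i=\sigma(Z_{i_0},\dots,Z_i)\,.
\]
The variable $F(X)=\lim Z_i$ is $\Hc_\infty$-measurable.
Define
\[
u_\omega(\tau,z)=\int\chi_\omega\,G_\tau(z-F)\dd P\,,\qquad
\bar\alpha_\omega(\tau,z)=\frac1{u_\omega(\tau,z)}\int\alpha\,\chi_\omega\,G_\tau(z-F)\dd P\,,
\]
and write $u$ for $u_\omega$ when $\omega$ is empty.

The increments $Z_{i'}-Z_i$, $i'<i$, are independent of $(X,V,Z_i)$.
Bayes' formula therefore gives $\Pb(V_{\le j}=\omega\mid\Hc_i)=u_\omega(\tau_i,Z_i)/u(\tau_i,Z_i)$.
Given $\Hc_i$ and $V_{\le j}=\omega$, the mean of $\alpha(X)$ is $\bar\alpha_\omega(\tau_i,Z_i)$.
Under the same conditioning, the law of $Z_{i+1}$ has density
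\[
R_{i,j}=u_\omega(\tau_{i+1},Z_{i+1})/u_\omega(\tau_i,Z_i)
\]
with respect to the \emph{free step}, the Gaussian law with mean $Z_i$ and covariance $(\tau_i-\tau_{i+1})I$.
Write $\widehat\E$ for the mean over a free step, and set
\[
h_{i,j}^2=\widehat\E\big(\sqrt{R_{i,j}}-1\big)^2<2\,,\qquad
q_{i,j}=\E\big[|\bar\alpha_\omega(\tau_{i+1},Z_{i+1})-\bar\alpha_\omega(\tau_i,Z_i)|^2\bigm|\Hc_i,V_{\le j}\big]\,,
\]
with $\omega=V_{\le j}$.
Both are functions of $(Z_i,V_{\le j})$.

\paragraph{Step 2: the bias of one step.}
Let $C_0=96n$, $\lambda_j=5\sqrt n\,\Lambda2^j$ and $s_{i,j}=C_0\lambda_j^2\tau_i$.
We claim that
\begin{equation}\label{eq:onestep}
h_{i,j}^2\le s_{i,j}+C_0\,q_{i,j}\qquad\text{whenever }|\bar\alpha_\omega(\tau_i,Z_i)-I|\le\tfrac12\,.
\end{equation}
By the chain rule and \eqref{eq:straight}, the divergence in $z$ of the $k$th row of $u_\omega\bar\alpha_\omega$ equals
\[
-\int\chi_\omega\,D[G_\tau(z-F)](b_k)\dd P=\int G_\tau(z-F)\big(D\chi_\omega(b_k)+c_k\chi_\omega\big)\dd P\,.
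\]
Its absolute value is at most $\Lambda(2^{j+2}+1)u_\omega$.
Thus $|\bar\alpha_\omega\nabla\log u_\omega+\dive\bar\alpha_\omega|\le\lambda_j$, and so
\begin{equation}\label{eq:drift}
|\nabla\log u_\omega|^2\le32\big(\lambda_j^2+n|\nabla\bar\alpha_\omega|^2\big)\qquad\text{where }|\bar\alpha_\omega-I|\le\tfrac34\,.
\end{equation}

Work conditionally on $\Hc_i$ and $V_{\le j}=\omega$.
Let $\zeta_t=F(X)+W_{\tau_i-t}$ for $0\le t\le t_1:=\tau_i-\tau_{i+1}$.
With respect to Brownian motion started at $Z_i$, whose expectation we also denote $\widehat\E$, this process has the density martingale
\[
R_t=u_\omega(\tau_i-t,\zeta_t)/u_\omega(\tau_i,Z_i)\,.
\]
By Girsanov's theorem it is a Brownian motion with drift $\nabla\log u_\omega$.
The process $\bar\alpha_\omega(\tau_i-t,\zeta_t)$ is a conditional expectation of $\alpha(X)$, hence a bounded continuous martingale.
It\^o's formula gives $q_{i,j}=\E\int_0^{t_1}|\nabla\bar\alpha_\omega|^2\dd t$.

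Let $T$ be the first time this martingale has moved by $\frac14$, capped at $t_1$.
Doob's inequality gives $\Pb(T<t_1)\le16q_{i,j}$.
The squared Hellinger distance is at most the relative entropy, so \eqref{eq:drift} yields
\[
\widehat\E\big(\sqrt{R_T}-1\big)^2\le\E\log R_T=\tfrac12\,\E\int_0^T|\nabla\log u_\omega|^2\dd t\le16(\lambda_j^2\tau_i+nq_{i,j})\,.
\]
Moreover,
\[
\widehat\E\big(\sqrt{R_{t_1}}-\sqrt{R_T}\big)^2\le\widehat\E\big[(R_{t_1}+R_T)\one_{T<t_1}\big]=2\,\Pb(T<t_1)\le32\,q_{i,j}\,.
\]
The triangle inequality now gives \eqref{eq:onestep}.

\paragraph{Step 3: the schedule of resolutions.}
Choose $i_0$ so large that $s_{i_0-1,0}\le\eps$.
Start from $j_{i_0-1}=0$ and the sure event $L_{i_0-1}$.
For $i\ge i_0$, let $j_i$ be the largest $j>j_{i-1}$ such that
\[
\E[\one_{L_{i-1}}h_{i,j}^2\mid\Hc_i]>2s_{i,j}\,,
\]
and let $j_i=j_{i-1}$ if there is none.
Only finitely many $j$ qualify, since $h_{i,j}^2<2$.
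Then set
\[
\Fc_i=\sigma(\Hc_i,V_{\le j_i})\,,\qquad \alpha_i=\E[\alpha(X)\mid\Fc_i]\,,\qquad L_i=L_{i-1}\cap\{|\alpha_i-I|\le\tfrac12\}\,.
\]
The sequence $j_i$ is nondecreasing and $j_i$ is $\Hc_i$-measurable.
Hence $(\Fc_i)$ is a filtration, and on $\{j_i=j\}$ conditioning on $\Fc_i$ is conditioning on $(\Hc_i,V_{\le j})$.
By construction,
\begin{equation}\label{eq:offpath}
\E[\one_{L_{i-1}}h_{i,j}^2\mid\Hc_i]\le2s_{i,j}\qquad\text{on }\{j_i<j\}\,.
\end{equation}

Write $h_i$, $q_i$, $s_i$, $R_i$ for the values at $j=j_i$, and let $L_\infty=\bigcap_iL_i$.
Since $\Fc_i\vee\Hc_{i+1}\subset\Fc_{i+1}$, we have $\E q_i\le\E|\alpha_{i+1}-\alpha_i|^2$.
Orthogonality of martingale increments, Doob's inequality and \eqref{eq:straight} give
\[
\sum_i\E q_i\le\eps\,,\qquad\Pb(L_\infty^c)\le4\eps\,.
\]
Set $\beta_i=\E[C_0q_i+2\cdot\one_{L_{i-1}\setminus L_i}\mid\Hc_i]$, so that $\sum_i\E\beta_i\le(C_0+8)\eps$.
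By \eqref{eq:onestep},
\[
\E[\one_{L_{i-1}}h_i^2\mid\Hc_i]\le s_i+\beta_i\,.
\]
If $j_i>j_{i-1}$, the left side exceeds $2s_i$, so $s_i\le\beta_i$.
Otherwise $s_i=s_{i-1}/4$.
In both cases $s_i\le\beta_i+s_{i-1}/4$, whence $\sum_{i\ge i_0}s_i\le\frac43\sum_i\beta_i+\frac13\eps$.
It follows that
\begin{equation}\label{eq:budget}
\E\sum_{i\ge i_0}\one_{L_{i-1}}h_i^2\le C\eps\,,
\end{equation}
where $C$ depends only on $n$.
In particular, $C$ does not depend on $\Lambda$.

\paragraph{Step 4: the likelihood ratio stays close to one.}
Let $M_i=\prod_{i_0\le i'<i}R_{i'}^{-1}$.
We have $\E[R_i^{-1}\mid\Fc_i]=1$ and $\E[R_i^{-1/2}\mid\Fc_i]=1-h_i^2/2$.
Thus $M_i$ and
\[
S_i=M_i^{1/2}\prod_{i_0\le i'<i}(1-h_{i'}^2/2)^{-1}
\]
are martingales with mean one.
Stop them at the first $i$ with $\sum_{i'\le i}h_{i'}^2>\sqrt\eps$, which is a stopping time because $h_i$ is $\Fc_i$-measurable.
By \eqref{eq:budget} and the bound on $\Pb(L_\infty^c)$, it is finite with probability $O(\sqrt\eps)$.
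Up to that time the product in $S_i$ lies between $1$ and $(1-\sqrt\eps/2)^{-1}$, so the stopped $S_i$ has variance $O(\sqrt\eps)$.
By Doob's inequality, if $\eps$ is small enough in terms of $\delta$ and $n$, the event
\[
\Omega_0=L_\infty^c\cup\Big\{\sup_i|\log M_i|>\delta\Big\}
\]
has probability at most $\delta$.
This fixes $\eps$.

\paragraph{Step 5: comparison along a fixed path of the noise.}
Fix the values of $(Z_i)$.
Let $\pi_i$ be the measure on infinite words that gives the cylinder $[\omega]$ the mass $u_\omega(\tau_i,Z_i)$.
Its total mass is $U_i:=u(\tau_i,Z_i)$, and $\pi_i/U_i$ is the law of $V$ given $\Hc_i$.

The $j_i$ are now numbers, while $L_i$ and $M_{i+1}$ depend only on the first $j_i$ letters.
By the definition of $R_i$, we have $M_{i+1}\pi_{i+1}[\omega]=M_i\pi_i[\omega]$ for every word of length $j_i$.
Iterating gives
\begin{equation}\label{eq:consistent}
\int_QM_{i'}\dd\pi_{i'}=\int_QM_i\dd\pi_i\qquad\text{if $i'\ge i$ and $Q$ depends on the first $j_i$ letters.}
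\end{equation}

Taking for $Q$ the set of all words, we get
\[
U_{i_0}/U_i=\E[M_i\mid\Hc_i]\ge e^{-\delta}\,\Pb(\Omega_0^c\mid\Hc_i)\,.
\]
Let $\mu=F_\#P$.
On the event that $F(X)$ lies in a Lebesgue-null set carrying the singular part of $\mu$, Appendix~\ref{app:prelim} shows that $U_i\to\infty$ in probability.
There $\Pb(\Omega_0\mid\Hc_\infty)=1$, so this event has probability at most $\delta$.
This is the first assertion of the lemma.

Now fix $j\ge i_0$, an integer $N\ge1$, a set $Q$ depending on the first $j$ letters, and $i'>j+N$.
Let $i_*$ be the first $i\in[j+N,i']$ with $j_i\ge j$, and let $i_*=i'$ if there is none.
Let $\Gamma$ be the set of words in $L_{i'-1}$ for which $|\log M_i|\le\delta$ for all $i\le i'$.
Then
\begin{equation}\label{eq:far}
\pi_{i'}(\Gamma^c)\le U_{i'}\,\Pb(\Omega_0\mid\Hc_{i'})\,,\qquad
\pi_{i'}(Q\cap\Gamma)\le e^{2\delta}\,\pi_{i_*}(Q\cap L_{i_*-1})\,.
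\end{equation}
The second inequality is trivial if $i_*=i'$.
Otherwise it follows from \eqref{eq:consistent} applied to $Q\cap L_{i_*-1}\cap\{M_{i_*}\le e^\delta\}$, which contains $Q\cap\Gamma$ and depends on the first $j_{i_*}$ letters.

For the steps before $i_*$, set
\[
\Delta_i=\one_{\{j_i<j\}}\sum_{|\omega|=j}\one_{L_{i-1}}(\omega)\,\big|\pi_{i+1}[\omega]-\pi_i[\omega]\big|\,.
\]
If $j+N\le i<i_*$, then $j_i<j$, and $\pi_{i+1}(Q\cap L_i)\le\pi_i(Q\cap L_{i-1})+\Delta_i$.
Together with \eqref{eq:far}, this gives
\begin{equation}\label{eq:path}
\pi_{i'}(Q)\le e^{2\delta}\Big(\pi_{j+N}(Q)+\sum_{i\ge j+N}\Delta_i\Big)+U_{i'}\,\Pb(\Omega_0\mid\Hc_{i'})\,.
\end{equation}

\paragraph{Step 6: averaging over the noise.}
Constants may now depend on $P$.
Write $\E_w$ for the expectation given $F(X)=w$, under which $Z_i=w+W_{\tau_i}$.
Since $\widehat\E|R_{i,j}-1|\le2h_{i,j}$, the Cauchy--Schwarz inequality and \eqref{eq:offpath} give
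\[
\widehat\E\Delta_i\le2\,\one_{\{j_i<j\}}\,U_i\,\E[\one_{L_{i-1}}h_{i,j}\mid\Hc_i]\le C\,2^{j-i}U_i\,.
\]
Under $\E_w$, the variable $Z_i$ has density $G_{\tau_i}(\cdot-w)$.
Given $\Hc_i$, the law of $Z_{i+1}$ has density $G_{\tau_{i+1}}(Z_{i+1}-w)/G_{\tau_i}(Z_i-w)$ with respect to the free step.
With $r_i=(i-j)2^{-i}$, it follows that
\[
\E_w\big[\Delta_i\one_{|Z_i-w|\le r_i}\big]\le C\,2^{j-i}\,G_{\tau_{i+1}}(0)\int_{B(w,r_i)}u(\tau_i,z)\dd z\le C\,2^{j-i}(i-j)^n\mu^*(w)\,,
\]
because the integral is at most $\mu^*(w)\,\E(r_i+|W_{\tau_i}|)^n$.
The sum of these bounds over $i\ge j+N$ tends to zero as $N\to\infty$, uniformly in $j$.
So does the probability that $|Z_i-w|>r_i$ for some $i\ge j+N$.
On this last event we use the bound $\pi_{i'}(Q)\le U_{i'}$ in place of \eqref{eq:path}.

Let $\chi_Q$ be the sum of the $\chi_\omega$ over the words of length $j$ in $Q$.
Then $\E_w\pi_i(Q)=P_{w,i}(\chi_Q)$.
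There are countably many sets $Q$.
By \eqref{eq:leb}, for almost every $w$ we have $P_{w,i'}(\chi_Q)\to P_w(\chi_Q)$ for all of them, and $\E_w|U_{i'}-P_w(E)|\to0$.
Martingale convergence then gives, for almost every $w$,
\[
\E_w\big[U_{i'}\Pb(\Omega_0\mid\Hc_{i'})\big]\longrightarrow\gamma(w):=P_w(E)\,\Pb(\Omega_0\mid F(X)=w)\,,
\]
and $\int\gamma\dd w\le\Pb(\Omega_0)\le\delta$.
Taking $\E_w$ in \eqref{eq:path} and letting $i'\to\infty$, we obtain
\[
P_w(\chi_Q)\le e^{2\delta}P_{w,j+N}(\chi_Q)+\gamma(w)+\epsilon_N(w)\,,
\]
where $\epsilon_N(w)\to0$ as $N\to\infty$ and does not depend on $j$ or $Q$.

Let $\phi:E\to[0,1]$ be $\eta2^{j+N}$-Lipschitz.
Take $Q=\{\phi(v_j)>t\}$ and integrate over $t\in[0,1]$.
This gives the same inequality for the function $\sum_v\chi_j(\cdot,v)\phi(v)$.
By \eqref{eq:net}, that function differs from $\phi$ by at most $C_P\eta2^N$ on $\supp P$.
Letting $j\to\infty$, then $\eta\downarrow0$, then $N\to\infty$ proves \eqref{eq:onesided}.\qed

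\section{Convergence of tubes}\label{app:tubes}

\subsection{Most of a slab is close to the level set}

The next lemma turns the unspecified ratio of scales in \eqref{eq:key} into the sharp one.

\begin{lem}\label{lem:sharp}
Let $F$ and $\sigma$ be as in Proposition~\ref{prop:key}.
Let $0<\beta<\beta'$, and let $K\subset\R^n$ be a convex body with $K\subset\beta K_F(x)$ for $\sigma$-almost every $x$.
For almost every $w$ and every closed set $A$ carrying $\sigma^F_w$,
\[
\sigma\{x:\ w-F(x)\in rK,\ d(x,A)>\beta'r\}=o(r^n)\qquad\text{as }r\downarrow0\,.
\]
\end{lem}

\begin{proof}
Write $\sigma=\rho m$, $u=\min\{d(\cdot,A),1\}$ and $\kappa=(\beta'-\beta)/2$.
Fix $v$ in a countable dense subset of $K$, and take $b$ as in \eqref{eq:lift}.
Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ below $\beta+\kappa$ and to $1$ above $\beta'$.
Let $\theta:\R^n\to[0,1]$ be smooth, equal to $1$ on $B(0,\eta)$ and to $0$ outside $B(0,2\eta)$.
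For $s\in[0,1]$, set
\[
\psi_s=\chi\Big(\frac ur+s\beta\Big)\,\theta\Big(\frac{w-F}r-(1-s)v\Big)\,.
\]
Since $DF(b)=v$ and $|Du(b)|\le\beta$,
\[
\partial_s\psi_s+r\,D\psi_s(b)=\chi'\,\theta\,\big(\beta+Du(b)\big)\ge0\qquad\sigma\text{-a.e.}
\]
We have $|D\psi_s|\le C/r$, and $\psi_s$ is supported in $\{|F-w|\le Cr\}$.
For every admissible field $\tilde b$, therefore,
\[
r^{1-n}\Big|\int D\psi_s(b)\dd\sigma\Big|\le Cr^{-n}\int_{\{|F-w|\le Cr\}}\big(|\rho b-\tilde b|+r|\dive\tilde b|\big)\dd m\,.
\]
For almost every $w$, the right side tends to a constant times the density at $w$ of $F_\#(|\rho b-\tilde b|\,m)$.
By Lemma~\ref{lem:dense}, these densities tend to zero almost everywhere along a suitable sequence of fields $\tilde b$.
The exceptional set does not depend on $A$ or $\eta$.
Thus $\sigma(\psi_0)\le\sigma(\psi_1)+o(r^n)$, which implies
\[
\sigma\{|w-F-rv|\le\eta r,\ u>\beta'r\}\le\sigma\{|w-F|\le2\eta r,\ u>\kappa r\}+o(r^n)\,.
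\]

Choose $i$ with $\eta r\le2^{-i}<2\eta r$, and let $\phi=\min\{1,u/(\kappa r)\}$.
This function is $(2\eta/\kappa)2^i$-Lipschitz, and $\sigma^F_w(\phi)=0$.
On $\{|w-F|\le2\eta r\}$ we have $G_{2\tau_i}(w-F)\ge c_n(\eta r)^{-n}$.
The last measure above is therefore at most $C_n(\eta r)^n\Theta_i(w,2\eta/\kappa)$.

Cover $K$ by $C_K\eta^{-n}$ balls of radius $\eta$ centred in the dense subset.
Then
\[
\limsup_{r\downarrow0}r^{-n}\sigma\{w-F\in rK,\ u>\beta'r\}\le C_nC_K\limsup_{i\to\infty}\Theta_i(w,2\eta/\kappa)\,.
\]
Let $\eta\downarrow0$ and apply Proposition~\ref{prop:key}.
\end{proof}

\subsection{Tubes inside a level set}

One statement covers both the first and the second conditioning.
We allow $k=0$, with the conventions $J_f=1$, $J_{g|f}=J_g$ and $\sigma^f_y=\sigma$.
The set $K_f$ is the projection of $K_F$ onto $\R^k$.
Counting dimensions, $J_F>0$ if and only if $J_fJ_{g|f}>0$.

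\begin{prop}\label{prop:tubes}
Let $F=(f,g):E\to\R^k\times\R^\ell$ be Lipschitz, and let $\sigma\ll m$ be a finite measure carried by $\{J_f>0\}$.
For almost every $w=(y,z)$ and every closed set $A\subset F^{-1}(w)$ carrying $J_{g|f}\,\sigma^F_w$,
\[
r^{-\ell}\,\sigma^f_y|_{A^r}\ \Rightarrow\ J_{g|f}\,\sigma^F_w\qquad\text{as }r\downarrow0\,.
\]
\end{prop}

\begin{proof}
It is enough to prove convergence of the total masses.
Indeed, we can then apply the result to the restrictions of $\sigma$ to finite unions of sets from a countable base, and conclude by the Portmanteau theorem.
Write $n=k+\ell$ and $K^0=\{v\in\R^\ell:(0,v)\in K\}$.
Fix $\eps>0$.

\smallskip\noindent\emph{Upper bound.}
For every $x$ there is a symmetric polytope $K$ with rational vertices such that $K_F(x)\subset\operatorname{int}K$ and $\Leb^\ell(K^0)\le J_{g|f}(x)+\eps$.
All limit points of $(F(x')-F(x))/d(x,x')$ as $x'\to x$ lie in $K_F(x)$.
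Hence there is a rational $r_0>0$ with $F(B(x,r))\subset F(x)+rK$ for $r<r_0$.
Partition $E$ into Borel sets $S_1,S_2,\dots$, on each of which a single pair $(K_j,r_j)$ serves.

If $r<r_j$, $f(x)=y$ and $x\in S_j\cap A^r$, then $z-g(x)\in rK_j^0$.
Also, every $x\in A^r$ satisfies $|z-g(x)|\le Lr$, where $L$ is a Lipschitz constant of $F$.
Fix $y$, and let $p_j$ be the density of the absolutely continuous part of $g_\#(\sigma^f_y|_{S_j})$.
Apply \eqref{eq:leb} to the first $N$ sets and to the union of the others.
For almost every $z$,
\[
\limsup_{r\downarrow0}r^{-\ell}\sigma^f_y(A^r)\le\sum_{j\le N}\Leb^\ell(K_j^0)\,p_j(z)+\omega_\ell L^\ell\sum_{j>N}p_j(z)\,.
\]
Letting $N\to\infty$ and then $\eps\downarrow0$ bounds the left side by the density of $g_\#(J_{g|f}\,\sigma^f_y)$.
The measure $F_\#(J_{g|f}\,\sigma)$ is absolutely continuous by Proposition~\ref{prop:key}.
By Fubini's theorem, that density is $\sigma^F_w(J_{g|f})$ for almost every $w$.

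\smallskip\noindent\emph{Lower bound.}
Partition $\{J_F>0\}$ into countably many Borel sets, on each of which
\[
(1+\eps)^2K\subset K_F(x)\subset(1+\eps)^3K
\]
for a fixed symmetric convex body $K$.
Lower limits are superadditive, so we may assume that $\sigma$ is carried by one such set.
Then $\mu=F_\#\sigma$ has a density $p$, and $\sigma^f_y=\int\sigma^F_{(y,z')}\dd z'$ for almost every $y$.
For almost every $w$,
\[
r^{-\ell}\sigma^f_y\{z-g\in rK^0\}\longrightarrow\Leb^\ell(K^0)\,p(w)\ge(1+\eps)^{-3\ell}\sigma^F_w(J_{g|f})\,.
\]
As $\eps$ is arbitrary, it remains to show, with $u=\min\{d(\cdot,A),1\}$, that
\begin{equation}\label{eq:goal}
r^{-\ell}\int_{z-rK^0}\sigma^F_{(y,z')}\{u>r\}\dd z'\longrightarrow0\,.
\end{equation}

For rational $\delta,\eta>0$ and an integer $i_1$, let
\[
H=\{w':\ \Theta_i(w',\eta)\le\delta\text{ for all }i\ge i_1\}\,.
\]
This set is measurable, since the supremum defining $\Theta_i$ can be taken over a countable family.
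By Proposition~\ref{prop:key}, almost every $w$ lies in $H$ for every $\delta$, all sufficiently small $\eta$, and a suitable $i_1$.
Apply \eqref{eq:leb} to $z'\mapsto(p\one_{H^c})(y,z')$.
For almost every $w\in H$, the points $(y,z')\notin H$ contribute $o(1)$ to \eqref{eq:goal}.

Now let $w'=(y,z')\in H\cap(w-rK)$.
Fix $\beta'$ with $(1+\eps)^{-1}<\beta'<1$.
Let $i$ be the least integer with $\eta2^i\ge1/((1-\beta')r)$, so that $2^{-i}$ is comparable to $\eta r$.
Testing against $\min\{1,(u/r-\beta')_+/(1-\beta')\}$ gives, for small $r$,
\[
\sigma^F_{w'}\{u>r\}\le\delta+\sigma^F_{w',i}\{u>\beta'r\}\,.
\]
We split the last term in two.
On $\{w-F\in r(1+\eps)K\}$ the Gaussian weight is at most $C(\eta r)^{-n}$.
By Lemma~\ref{lem:sharp}, this part is $o(1)$ uniformly in $w'$.
On the complement $w'-F\notin r\eps K$, so $|F-w'|\ge c\,(r+|F-w|)$, with $c$ depending only on $\eps$ and $K$.
There
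\[
G_{2\tau_i}(w'-F)\le C\,2^{-i}|F-w'|^{-n-1}\le C\eta r\,(r+|F-w|)^{-n-1}\,,
\]
and the integral of this bound against $\sigma$ is at most $C\eta\,\mu^*(w)$.
The constants do not depend on $\eta$ or $\delta$.

The upper limit in \eqref{eq:goal} is thus at most $\Leb^\ell(K^0)(\delta+C\eta\,\mu^*(w))$.
Let $\eta\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:coarea}, \ref{th:exist} and~\ref{th:twostep}}\label{subsec:deduce}

Proposition~\ref{prop:tubes} with an empty first statistic is \eqref{eq:mink}.
By Proposition~\ref{prop:key}, $f_\#(J_f\nu)$ is absolutely continuous.
Hence $J_f\nu$ is the integral of its slices, which is \eqref{eq:coarea}.

To pass from tubes to MaxEnt, suppose that $r^{-\ell}\lambda|_{A^r}\Rightarrow\mathcal M\ne0$ for a finite measure $\lambda$.
Then $r^{-\ell}\lambda(A^r)$ is bounded over $r>0$.
For bounded continuous $\phi$, Fubini's theorem and dominated convergence give
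\[
a^{\ell/2}\int\phi\,e^{-a\,d(\cdot,A)^2}\dd\lambda
=\int_0^\infty2t^{\ell+1}e^{-t^2}\Big[r^{-\ell}\int_{A^r}\phi\dd\lambda\Big]_{r=t/\sqrt a}\dd t
\longrightarrow\Gamma\big(1+\tfrac\ell2\big)\mathcal M(\phi)\,.
\]
Thus the MaxEnt posterior exists and is the normalization of $\mathcal M$.
Truncating the distance at $R$ changes the left side by $O(a^{\ell/2}e^{-aR^2})$.
The support of $\lambda$ carries $\mathcal M$, so Proposition~\ref{prop:tubes} gives the same limit for $A\cap\supp\lambda$.

With $\lambda=\nu$ this proves \eqref{eq:posterior}.
The last sentence of Theorem~\ref{th:exist} follows because $f_\#(J_f\nu)$ is absolutely continuous and is carried by the regular values.

For Theorem~\ref{th:twostep}, apply Proposition~\ref{prop:tubes} to $\sigma=J_f\nu$.
At almost every regular value of $F$, the limit $J_fJ_{g|f}\nu^F_w$ is nonzero.
In particular $\sigma^f_y=J_f\nu^f_y$ is nonzero, so it is a multiple of $\nu(\cdot\mid f=y)$.
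Taking $\lambda=\sigma^f_y$ gives \eqref{eq:twostep}.

Finally, for a symmetric convex body in $\R^k\times\R^\ell$, the volume of the projection onto $\R^k$ times the volume of the central section along $\R^\ell$ lies between $1$ and $\binom{k+\ell}k$ times the volume of the body.
The lower bound holds because the central section is the largest, and the upper bound is due to Rogers and Shephard \cite{RS}.
Hence $J_F\le J_fJ_{g|f}\le\binom{k+\ell}kJ_F$, which gives the bounds on the density.\qed

\section{Proof of Theorem~\ref{th:coherence}}\label{app:coherence}

In a normed space, set
\[
\Pi(\xi,\zeta)=|\xi|\,\dist(\zeta,\R\xi)\,,
\]
the base times the height of a parallelogram.
For scalar $f$ and $g$, the support function of $K_{(f,g)}$ is $(s,t)\mapsto|s\,Df+t\,Dg|$.
Hence $J_f=2|Df|$ and $J_{g|f}=2\min_s|s\,Df+Dg|$.
By Theorem~\ref{th:twostep}, the two posteriors in (i) are the normalizations of
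\begin{equation}\label{eq:twoorders}
\Pi(Df,Dg)\,\nu^{(f,g)}_w\qquad\text{and}\qquad\Pi(Dg,Df)\,\nu^{(f,g)}_w\,.
\end{equation}

\begin{lem}\label{lem:radon}
On a finite-dimensional normed space, $\Pi$ is symmetric if and only if the space is Euclidean or is a Radon plane.
\end{lem}

\begin{proof}
In a Euclidean space $\Pi$ is the area of the parallelogram, which is symmetric.
Spaces of dimension at most one are Euclidean.
In a plane, $\Pi(\xi,\zeta)=|\det(\xi,\zeta)|\,|\xi|/|\xi|_{\mathrm a}$, which is symmetric exactly when $|\xi|/|\xi|_{\mathrm a}$ is constant.

In general, $\zeta$ is \emph{Birkhoff orthogonal} to $\xi$ if $|\zeta+s\xi|\ge|\zeta|$ for all $s$.
This is equivalent to $\Pi(\xi,\zeta)=|\xi||\zeta|$.
If $\Pi$ is symmetric, so is this relation.
A real normed space of dimension at least three in which Birkhoff orthogonality is symmetric is an inner product space \cite{James,Day}.
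\end{proof}

By Lemma~\ref{lem:radon} and \eqref{eq:twoorders}, (ii) implies (i).

Suppose that (ii) fails.
The function $\Pi$ is continuous on linearly independent pairs and vanishes on the others.
Among the rational combinations of the basis functions of Theorem~\ref{th:cheeger}, we can therefore find $f$ and $g$ such that
\[
\Pi(Df,Dg)>\Pi(Dg,Df)>0
\]
on a set $S$ of positive measure.
On $S$ we have $J_{(f,g)}>0$, so $(f,g)_\#(\nu|_S)$ is absolutely continuous.
In particular $\nu|_S$ has no atoms, and $S$ contains disjoint compact sets $S_1$ and $S_2$ of positive measure.

Let $p_1$ and $p_2$ be the densities of $(f,g)_\#(\nu|_{S_1})$ and $(g,f)_\#(\nu|_{S_2})$.
By Fubini's theorem there is $c\in\R^2$ with $\int p_1(w)p_2(w-c)\dd w>0$.
Using Lipschitz cutoffs, choose a Lipschitz pair $(\tilde f,\tilde g)$ equal to $(f,g)$ near $S_1$ and to $(g,f)+c$ near $S_2$.

For a set of $w$ of positive measure, the slice $\nu^{(\tilde f,\tilde g)}_w$ charges both $S_1$ and $S_2$.
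Such values are regular.
The ratio $\Pi(D\tilde f,D\tilde g)/\Pi(D\tilde g,D\tilde f)$ is greater than $1$ on $S_1$ and less than $1$ on $S_2$.
The two measures \eqref{eq:twoorders} for $(\tilde f,\tilde g)$ are then not proportional, so (i) fails.

If (iv) holds, $K_F(x)$ is an ellipsoid at almost every point where $J_F>0$.
For an ellipsoid, Fubini's theorem gives
\[
J_f\,J_{g|f}=\frac{\omega_k\,\omega_\ell}{\omega_{k+\ell}}\,J_F\,,
\]
and both sides vanish where $J_F=0$.
Theorems~\ref{th:exist} and~\ref{th:twostep} then give (iii).
Applying (iii) in both orders gives (i).
Finally, if $\dim T_x^*E\ne2$ almost everywhere, (ii) and (iv) are the same statement.\qed

\end{document}
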